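# Exact Decompositions of Proper Scoring Rules for Classification: Which Rules Admit Score Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic classifier can incur loss for several reasons, and it helps to know how much each one contributes. Kull and Flach split the loss into adjustment loss, post-adjustment calibration loss, grouping loss and irreducible loss. Their theorem assumes that a coherent adjustment exists, which they verified for Brier score and log-loss. We determine exactly which strictly proper scoring rules admit this decomposition. The criterion consists of a continuity condition and a growth condition, and every finite continuous rule meets it. If it holds, one extension of the rule gives the decomposition for all models with finite loss vectors, with adjusted scores as close to the probability simplex as desired. If it fails, some model with two strictly positive output vectors has no exact label-free adjustment under any proper extension. We also characterise the rules whose adjusted scores can be kept inside the simplex, and refine the four terms into an infinite series. For Brier score we give coherent adjustments that can remove arbitrarily many times more loss than additive adjustment.

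## 1 Introduction

The loss of a classifier does not by itself say what should be repaired. The model may be wrong about the overall class proportions, it may be miscalibrated in subtler ways, or it may fail to separate instances that the features could separate. A decomposition of the loss assigns a number to each cause.

Kull and Flach [11] obtain such a decomposition from five random vectors: the model scores $S$, adjusted scores $A$, calibrated scores $C$, true posteriors $Q$ and labels $Y$. Adjusted scores have the correct mean and are computed from the scores and the class distribution alone. If $\mathsf d$ is the divergence of a strictly proper scoring rule, their main theorem gives

$$\mathbb E[\mathsf d(S,Y)]=\mathbb E[\mathsf d(S,A)]+\mathbb E[\mathsf d(A,C)]+\mathbb E[\mathsf d(C,Q)]+\mathbb E[\mathsf d(Q,Y)],\tag{1}$$

abbreviated $L=AL+PCL+GL+IL$. The theorem assumes that the adjustment is *coherent* with the rule, and its authors point out that such an adjustment might not exist.

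Heiser, Allikivi and Kull [9] treated general losses by Bregman projection. Their bounded adjuster returns probabilities but gives only an inequality. Their unbounded adjuster gives an equality. However, it needs the divergence to be defined already wherever the projection lands, which may be outside the simplex, and the projection must be attained at a point of differentiability. A scoring rule comes with neither guarantee. We will see that the usual formula for the spherical score can fail, and that for some continuous rules no formula works.

Our main result, Theorem 2, replaces the coherence assumption by a necessary and sufficient condition on the scoring rule. The condition is checked on the simplex alone, and the rule is not assumed to be smooth or bounded. Three further theorems say when $A$ can be a probability vector, split calibration loss into arbitrarily many exact terms, and determine how large $AL$ can be. The last of these answers the question in [11] of whether Brier score and log-loss have better coherent adjustments.

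Section 2 fixes notation and Section 3 relates coherence to the decomposition. Section 4 introduces our condition and Section 5 states the decomposition theorems. Section 6 gives algorithms, Section 7 covers related work and Section 8 concludes. The theorems are proved in the Appendix.

## 2 Proper Scoring Rules

### 2.1 Scoring Rules, Divergence and Entropy

Let there be $k\ge2$ classes, represented by the unit vectors $e_1,\dots,e_k$. Put

$$H=\Big\{x\in\mathbb R^k:\sum_jx_j=1\Big\},\qquad U=\Big\{u\in\mathbb R^k:\sum_ju_j=0\Big\}.$$

Let $\Delta\subset H$ be the probability simplex, $\Delta^\circ$ its set of strictly positive vectors, and $c$ the uniform distribution. Norms are Euclidean, and all rules and score transformations are Borel measurable.

A scoring rule $\phi$ gives each $p\in\Delta$ a loss vector $\ell(p)=(\phi(p,e_1),\dots,\phi(p,e_k))\in[0,\infty]^k$. Throughout, $\phi$ is *strictly proper*: $\langle\ell(q),q\rangle<\langle\ell(p),q\rangle$ for $p\ne q$, with $0\cdot\infty=0$. Its entropy and divergence are

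$$\mathsf e(q)=\langle\ell(q),q\rangle,\qquad \mathsf d(p,q)=\langle\ell(p),q\rangle-\mathsf e(q).$$

Subtracting a constant for each class, we assume $\phi(e_j,e_j)=0$. This leaves $\mathsf d$ unchanged and gives $\mathsf d(p,e_j)=\phi(p,e_j)$.

Let $\Delta_f$ be the set of $p\in\Delta$ whose loss vector is finite. Strict properness makes $\mathsf e$ finite, so $\Delta^\circ\subseteq\Delta_f$. The entropy is also bounded, since $0\le\mathsf e(q)\le\langle\ell(c),q\rangle$. For Brier score $\Delta_f=\Delta$, and for log-loss $\Delta_f=\Delta^\circ$.

### 2.2 Scores Outside the Simplex

The additive adjustment of [11] can produce negative entries, which are then scored by the quadratic formula. For a general rule we allow any way of scoring such vectors that preserves properness.

**Definition 1.** An *extension* of $\phi$ is a Borel set $D$ with $\Delta\subseteq D\subseteq H$, together with finite loss vectors $\ell(a)$ for $a\in D\setminus\Delta$. Put $D_f=\Delta_f\cup(D\setminus\Delta)$, and define $\mathsf e$ and $\mathsf d$ by the formulas above. The extension is *proper* if $\mathsf d(p,q)\ge0$ for all $p\in D_f$ and $q\in D$. It is *strictly proper* if, in addition, equality implies $p=q$.

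An extension never changes the loss of a probability vector, and $D=\Delta$ is allowed. In a proper extension all losses are non-negative, because $\phi(a,e_j)=\mathsf d(a,e_j)$.

For $p\in D_f$ let $G(p)$ be the orthogonal projection of $-\ell(p)$ onto $U$. Expanding the definitions gives the usual three-point identity and its special case $r=p$. For $p,q\in D_f$ and $r\in D$,

$$\mathsf d(p,r)=\mathsf d(p,q)+\mathsf d(q,r)+\langle G(q)-G(p),r-q\rangle,\tag{2}$$

$$\mathsf d(p,q)+\mathsf d(q,p)=\langle G(q)-G(p),q-p\rangle.\tag{3}$$

In particular, $G$ is injective on $\Delta_f$.

## 3 Adjusted Scores and Exactness

Let $X$ be the features, $Y\in\{e_1,\dots,e_k\}$ the label and $S=f(X)$ the model output. Put $\pi=\mathbb E[Y]$, $C=\mathbb E[Y|S]$ and $Q=\mathbb E[Y|X]$. We assume $S\in\Delta_f$, since coherence is defined through differences of losses.

**Definition 2.** Fix a proper extension. An *adjustment* of $S$ to $\pi$ is an integrable $A=\alpha(S)\in D_f$ with $\mathbb E[A]=\pi$. It is *coherent* if $G(A)-G(S)$ is almost surely constant. It is *exact* if

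$$\mathbb E[\mathsf d(S,Y)]=\mathbb E[\mathsf d(S,A)]+\mathbb E[\mathsf d(A,Y)]$$

for every joint distribution of $(S,Y)$ with the given marginals.

Coherence restates Definition 2 of [11]. Exactness expresses that adjustment uses no labels: the same $\alpha$ has to work for every labelling with class distribution $\pi$. Without this requirement one could take $A=C$.

The following preliminary result is essentially known from [11] and [9]. We need it without smoothness assumptions.

**Theorem 1.** *Let $\pi\in\Delta^\circ$ and $\mathbb E|\ell(S)|<\infty$. In any proper extension, an adjustment is exact if and only if it is coherent.*

So the coherence assumption cannot be weakened, and the question is when it can be met. Reusing the formula of the rule outside the simplex is not enough.

*Example 1.* The spherical score $\phi(p,e_j)=1-p_j/|p|$ is strictly proper on all of $H$. Let $k=2$, $t(p)=p_1-p_2$ and $z=t/\sqrt{1+t^2}\in(-1,1)$. Then $\phi(p,e_2)-\phi(p,e_1)=\sqrt2\,z(p)$, so coherence means $z(A)=z(S)+b$ for a constant $b$.

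Let $z(S)$ be uniform on $(-1/\sqrt2,1/\sqrt2)$, which is the range of $z$ on $\Delta^\circ$. Then $b\le1-1/\sqrt2$, and hence

$$\mathbb E[t(A)]\le\frac1{\sqrt2}\int_{1-\sqrt2}^1\frac{z\,dz}{\sqrt{1-z^2}}=\sqrt{\sqrt2-1}<0.65.$$

This extension therefore has no exact adjustment to $\pi=(0.9,0.1)$. Theorem 2 provides another extension that does.

## 4 Tame Scoring Rules

**Definition 3.** A strictly proper rule is *tame* if it satisfies the following two conditions.

- **(T1) Continuity.** If $q_n\in\Delta_f$ and $q_n\to p$, then $\ell(q_n)\to\ell(p)$ when $p\in\Delta_f$, and $|\ell(q_n)|\to\infty$ otherwise.
- **(T2) Growth.** For each $p\in\Delta_f$ there is $M_p<\infty$ such that
$$|\ell(q)|\le M_p\big(1+\langle\ell(q),p\rangle\big)\quad\text{for all }q\in\Delta_f.$$

Condition (T1) holds whenever $\ell:\Delta\to[0,\infty]^k$ is continuous. Condition (T2) is automatic for $p\in\Delta^\circ$. It concerns vectors $p$ that exclude some classes at finite cost. For such $p$, the losses on the excluded classes must be controlled by the losses on the remaining classes.

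**Proposition 1.** *A rule satisfying (T1) is tame if $\Delta_f=\Delta$, if $\Delta_f=\Delta^\circ$, or if $k=2$. A sum of two tame rules is tame.*

This covers Brier score, log-loss, the spherical score and the ranked probability score. A tame rule may also be infinite on only part of the boundary. An example for $k\ge3$ is Brier score plus the log-loss of class 1 against the rest. Here $\Delta_f=\{p:0<p_1<1\}$, and (T2) holds because both logarithms have positive weight in $\langle\ell(q),p\rangle$.

Neither condition implies the other.

*Example 2 (bounded but not tame).* For $k=3$ consider the hierarchical Brier score

$$\phi(p,y)=(p_3-y_3)^2+(y_1+y_2)\Big(\frac{p_1}{p_1+p_2}-y_1\Big)^2,$$

where the ratio is set to $1/2$ at $p=e_3$. The rule is strictly proper and bounded, so (T2) holds. It is discontinuous at $e_3$, so (T1) fails.

*Example 3 (continuous but not tame).* For $k=3$ use the coordinates $x=q_1-q_2$ and $z=q_3$. Put

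$$r=\sqrt{x^4+z},\qquad \mathsf e(q)=r-4x^2-4z+3.$$

This function is continuous, vanishes at the vertices, and is smooth except at $o=(\frac12,\frac12,0)$. Away from $o$, the Hessian of $-\mathsf e$ has entries

$$-\mathsf e_{xx}=8-\frac{6x^2}{r}+\frac{4x^6}{r^3},\qquad-\mathsf e_{xz}=\frac{x^3}{r^3},\qquad-\mathsf e_{zz}=\frac1{4r^3}.$$

Its determinant is $(8-6x^2/r)/(4r^3)$, which is positive because $x^2\le r$. Hence $\mathsf e$ is strictly concave on $\Delta$.

For $q\ne o$ let $\phi(q,e_j)$ be the value at $e_j$ of the tangent plane to $\mathsf e$ at $q$. As $q\to o$ we have $\mathsf e_x\to0$, $z\mathsf e_z\to0$ and $\mathsf e_z\to\infty$. Thus $\ell(q)\to(3,3,\infty)$, and we take this limit as $\ell(o)$. Since $\mathsf e=3-3x^2$ on the edge $z=0$, the resulting rule is strictly proper. It is continuous, but (T2) fails at $p=e_1$.

## 5 Decomposition Theorems

### 5.1 Decompositions with $S,A,C,Q,Y$

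Say that a list of random vectors *decomposes* if every subsequence $V_1,V_2,V_3$ satisfies

$$\mathbb E[\mathsf d(V_1,V_3)]=\mathbb E[\mathsf d(V_1,V_2)]+\mathbb E[\mathsf d(V_2,V_3)]\quad\text{in }[0,\infty].$$

Theorem 4 of [11] says that $S,A,C,Q,Y$ decomposes if $A$ is coherent.

**Theorem 2 (Main theorem).** *For a strictly proper scoring rule the following are equivalent.*

*(a) For every $S$ uniform on two points of $\Delta^\circ$ and every $\pi\in\Delta^\circ$, there is an exact adjustment in some proper extension, which may depend on $S$ and $\pi$.*

*(b) The rule is tame.*

*(c) For every $\eta>0$ there is a single strictly proper extension, lying within distance $\eta$ of $\Delta$, with the following property. Whenever $S\in\Delta_f$ and $\pi\in\Delta_f$, there is an almost surely unique coherent adjustment $A$, and the list $S,A,C,Q,Y$ decomposes. In particular, (1) holds.*

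Part (c) needs no integrability assumption and gives $A_j\ge-\eta$ for all models at once. For a finite continuous rule it covers every model and every class distribution. For the rules of Examples 2 and 3, exact adjustment fails already for a model with two strictly positive outputs, although both rules are real-analytic on $\Delta^\circ$.

The next theorem says when $\eta$ can be zero.

**Theorem 3.** *The following are equivalent.*

*(a) Statement (a) of Theorem 2 holds with $D=\Delta$.*

*(b) The rule satisfies (T1) and $\Delta_f=\Delta^\circ$.*

*(c) Statement (c) of Theorem 2 holds with $D=\Delta$.*

For a finite continuous rule, negative adjusted scores can therefore be made arbitrarily small in magnitude, but cannot always be avoided.

### 5.2 Decompositions with $S,A_1,A_2,\dots,C,Q,Y$

Adjustment matches the mean of the labels. Matching further moments gives intermediate stages between adjustment and calibration.

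Let $\mathcal T_1\subseteq\mathcal T_2\subseteq\cdots$ be finite-dimensional spaces of integrable $U$-valued functions of $S$, where $\mathcal T_1$ consists of the constants. For example, they may be the polynomials of increasing degree. Unlike the first stage, the later stages use information about the labels beyond $\pi$.

**Theorem 4.** *For a tame rule, the extension in Theorem 2(c) can be chosen so that the following also holds whenever $S,C\in\Delta_f$ almost surely. For each $i$ there is an almost surely unique $A_i\in D_f$ with*

$$G(A_i)-G(S)\in\mathcal T_i,\qquad \mathbb E\langle h,Y-A_i\rangle=0\quad\text{for all }h\in\mathcal T_i.$$

*The list $S,A_1,A_2,\dots,C,Q,Y$ decomposes. If $\bigcup_i\mathcal T_i$ is $L^1$-dense among the integrable $U$-valued functions of $S$, then, with $A_0=S$,*

$$L=\sum_{i=1}^\infty\mathbb E[\mathsf d(A_{i-1},A_i)]+GL+IL.$$

The first term of the series is $AL$, and the others sum to $PCL$.

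### 5.3 The Largest Adjustment Loss

The terms $GL$, $IL$ and $AL+PCL$ do not depend on the extension. The split between $AL$ and $PCL$ can depend on it when $A$ leaves the simplex. Define

$$AL^*=\inf\{\mathbb E[\mathsf d(S,B)]:B=\beta(S)\in\Delta,\ \mathbb E[B]=\pi\}.$$

No transformation based only on the law of $S$ and on $\pi$ can guarantee a reduction larger than $AL^*$, because each such $B$ could be the calibrated score. This is the reduction guaranteed by projection inside the simplex [9, 10], which in general is not exact. Exact adjustments come arbitrarily close to it.

**Theorem 5.** *Let the rule be tame and let $\eta>0$.*

*(i) Every coherent adjustment in every proper extension has $AL\le AL^*$.*

*(ii) There are extensions as in Theorem 2(c), indexed by $\theta\in(0,1]$, whose adjustment losses satisfy $AL_\theta\to AL^*$ as $\theta\to0$, for every $S\in\Delta_f$ and $\pi\in\Delta^\circ$.*

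*(iii) In these extensions, each adjusted score can be replaced by a probability vector whose loss is no larger on any class.*

Part (iii) shows that the reduction in loss can be realised under the original rule.

This settles the question about better coherent adjustments in [11]. Log-loss has no proper extension beyond $\Delta$: if $x_j<0$, then $\langle\ell(q),x\rangle\to-\infty$ as $q_j$ alone tends to zero. By the uniqueness in Theorem 3, multiplicative adjustment is therefore its only coherent adjustment. For Brier score, additive adjustment is the only one if the quadratic formula is kept outside the simplex. Other extensions can do better by an unbounded factor, as Example 4 will show.

## 6 Algorithms

The proof of Theorem 2 constructs a differentiable strictly convex function $\Psi$ on $U$. The adjusted scores are $A=\nabla\Psi(G(S)+b)$, where $b$ minimises

$$\mathbb E[\Psi(G(S)+b)-\Psi(G(S))]-\langle b,\pi\rangle.$$

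Given $\Psi$, this is an unconstrained convex problem in $k-1$ variables. The general construction of $\Psi$ uses an infinite series, and we make no claim about its computational cost.

For Brier score there is an explicit family, though without the uniform bound $\eta$. Let $\Pi$ be Euclidean projection onto $\Delta$ and let $0<\theta\le1$. Extend the rule to $H$ by the tangent planes of the differentiable strictly concave entropy

$$\mathsf e_\theta(a)=1-|a|^2-\frac{1-\theta}{\theta}\,|a-\Pi a|^2.$$

Then $G(a)=2(a-c)+2\frac{1-\theta}\theta(a-\Pi a)$. If $z\in H$ and $a=(1-\theta)\Pi z+\theta z$, then $\Pi a=\Pi z$, so $G(a)=2(z-c)$. Therefore

$$A(b)=(1-\theta)\,\Pi(S+b)+\theta\,(S+b),\qquad b\in U,$$

is coherent as soon as $\mathbb E[A(b)]=\pi$. The choice $\theta=1$ is additive adjustment.

The iteration $b\leftarrow b+\pi-\mathbb E[A(b)]$ always converges to the required $b$. Indeed, $b-A(b)=(1-\theta)(I-\Pi)(S+b)-S$ and $I-\Pi$ is non-expansive, so the iteration is a contraction with factor $1-\theta$.

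*Example 4.* Let $k=2$ and $0<\varepsilon<1$. Let $S_1=0$ with probability $\varepsilon$ and $S_1=1$ otherwise, and let $\pi_1=1-\varepsilon/2$. The two adjusted scores for class 1 are $b_1$ and $1+\theta b_1$, where

$$b_1=\frac{\varepsilon}{2(\varepsilon+(1-\varepsilon)\theta)},\qquad AL=2b_1^2\big(\varepsilon+(1-\varepsilon)\theta\big)=\varepsilon b_1.$$

Additive adjustment removes loss $\varepsilon^2/2$. As $\theta\to0$ the removed loss tends to $\varepsilon/2$, and (1) remains exact for every $\theta$.

## 7 Related Work

The calibration–refinement decomposition for general proper rules is due to DeGroot and Fienberg [7] and Bröcker [4]. Adjustment, coherence and the passage from coherence to (1) are due to Kull and Flach [11], and we reuse their argument for that step. Gneiting and Resin [8] split miscalibration into unconditional and conditional parts for canonical losses of point forecasts. Charpentier and Fernandes Machado [5] study proper-loss decompositions with a focus on conditional calibration.

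The closest work is that of Heiser et al. [9], who introduced bounded and unbounded Bregman adjusters for finite datasets. Theorem 2 identifies the rules for which a coherent adjuster can exist, and Examples 2 and 3 show that these are not all strictly proper rules. Kong et al. [10] use projection inside the simplex for more general label-free improvements.

The Pythagorean equality for affine constraints is classical for entropies of Legendre type; see [12, Theorem 7.1] for a recent statement. The sufficiency part of Theorem 3 belongs to that theory. Csiszár and Matúš [6] go beyond the Legendre case for integral functionals by adding a correction term. Nested projections such as those in Theorem 4 are familiar from information geometry [1]. What we add is the characterisation of the rules for which these identities can be obtained without a correction term.

Our proofs borrow two devices from convex extension theory: the supremum of tangent planes and smooth maxima. Azagra and Mudarra [2] characterise the data that extend to a $C^1$ convex function on the whole space. For finite continuous rules, their results already give a $C^1$ convex extension of $-\mathsf e$. Condition (T2) is a local relative of their growth condition. Unbounded rules have no extension to the whole space, so we work with the conjugate function instead, which also gives the bound $\eta$. Our construction starts from the Fenchel–Young loss [3].

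## 8 Conclusions

The four-term decomposition with label-free adjustment is available precisely for tame scoring rules. Its adjusted scores can always be probabilities precisely when, in addition, every boundary score has an infinite loss on some class. For every tame rule, exact adjustment can approach the best guaranteed reduction in loss while staying arbitrarily close to the simplex. Our results take the class distribution as known. Closed-form extensions for further rules, and an empirical comparison of extensions, remain to be worked out.

## Appendix: Proofs of the Theorems

Topological notions are relative to $H$ or $U$. Subgradients of functions on $H$ are taken in $U$. Subgradients of functions on $U$ are taken in $H$, since each linear form on $U$ equals $\langle\cdot,x\rangle$ for exactly one $x\in H$.

We use the following facts about proper convex functions from [13, Sections 10 and 23–25].

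- **(R1)** Such a function is continuous on the interior of its domain and differentiable on a dense subset of that interior.
- **(R2)** It has exactly one subgradient at $x$ if and only if it is finite near $x$ and differentiable at $x$. In that case, subgradients at points $x_n\to x$ converge to the gradient.
- **(R3)** If $f$ is also lower semicontinuous, the subgradients of $u\mapsto\sup_x(\langle u,x\rangle-f(x))$ are the maximisers.

We also use order sensitivity (see [14]). If $p\in\Delta$, $0<t<1$, and both $q$ and $q'=(1-t)p+tq$ lie in $\Delta_f$, then

$$\mathsf d(q',p)\le\mathsf d(q,p).\tag{4}$$

This follows from $\langle\ell(q')-\ell(q),q'\rangle\le0\le\langle\ell(q')-\ell(q),q\rangle$.

**Proof of Theorem 1.** If $G(A)-G(S)=b$, then $\mathbb E\langle b,Y-A\rangle=0$, and (2) gives exactness.

Conversely, let $A$ be exact. Taking $Y$ independent of $S$ shows that $\mathbb E[\mathsf d(S,A)]$ and $\mathbb E|\ell(A)|$ are finite. Exactness then says that $\mathbb E\langle\ell(S)-\ell(A),\mathbb E[Y|S]\rangle$ is the same for all admissible joint distributions.

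For an event $E\in\sigma(S)$ and a small $v\in U$, compare $\mathbb E[Y|S]=\pi$ with $\mathbb E[Y|S]=\pi+(1_E-\Pr(E))v$. Writing $\delta=G(A)-G(S)$, we get $\langle\mathbb E[1_E(\delta-\mathbb E\delta)],v\rangle=0$. Since $E$ and $v$ are arbitrary, $\delta=\mathbb E\delta$ almost surely. □

**Proof of Proposition 1.** If $\Delta_f=\Delta$, then $\ell$ is continuous on a compact set and hence bounded, so (T2) holds. For $p\in\Delta^\circ$, (T2) holds with $M_p=1/\min_jp_j$.

If $k=2$ and $e_1\in\Delta_f$, then $\phi(q,e_1)=\langle\ell(q),e_1\rangle$, and $\phi(q,e_2)\le\phi(e_1,e_2)$ by (4). This gives (T2) at $e_1$, and the case of $e_2$ is symmetric.

For a sum, $\Delta_f$ is the intersection of the two corresponding sets. Both conditions pass to the sum because losses are non-negative. □

### The envelope of tangent planes

For $q\in D_f$ and $x\in H$ put

$$\tau_q(x)=-\langle\ell(q),x\rangle=-\mathsf e(q)+\langle G(q),x-q\rangle,\qquad m(x)=\sup_{q\in\Delta_f}\tau_q(x).$$

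The function $m$ depends only on the original rule. It is convex, lower semicontinuous and finite on $\Delta$. Properness gives

$$m(q)=-\mathsf e(q),\qquad G(q)\in\partial m(q)\qquad(q\in\Delta_f).$$

It also gives $m\le-\mathsf e$ on the domain of every proper extension. For $\Omega\in\{\Delta,H\}$ and $p\in\Delta$ let

$$\partial_\Omega m(p)=\{g\in U:m(x)\ge m(p)+\langle g,x-p\rangle\text{ for all }x\in\Omega\}.$$

This convex set contains $\partial m(p)=\partial_Hm(p)$.

**Lemma 1.** *The following hold for every strictly proper rule.*

*(i) If $a\in\Delta^\circ$, $g\in\partial m(a)$ and $x\in H\setminus\{a\}$, then $m(x)>m(a)+\langle g,x-a\rangle$.*

*(ii) For each $s\in\Delta^\circ$ there is $r_s>0$ such that every $g\in U$ with $|g-G(s)|<r_s$ lies in $\partial m(a)$ for some $a\in\Delta^\circ$.*

*(iii) If $\partial_\Delta m(p)\neq\emptyset$, then $\ell((1-t)p+tc)$ is bounded for $0<t\le1$.*

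*(iv) If $q_n\in\Delta_f$, $q_n\to p$ and $\ell(q_n)$ is bounded, then a subsequence of $G(q_n)$ converges to an element of $\partial m(p)$.*

*Proof.* (i) Equality would make $m$ affine on $[a,x]$. Take $q\in\Delta^\circ$ strictly between $a$ and $x$. The affine minorant $\tau_q$ touches $m$ at $q$, so it equals $m$ on the segment. Then $\mathsf d(q,a)=0$, contradicting strict properness.

(ii) Take a closed ball in $\Delta^\circ$ with centre $s$ and radius $r$. By (i) and continuity, $m-\tau_s\ge\gamma$ on its boundary for some $\gamma>0$. If $|g-G(s)|<\gamma/r$, the function $m(x)-m(s)-\langle g,x-s\rangle$ is positive on that boundary and zero at $s$. It therefore has a local minimum at a point $a$ inside the ball. By convexity, $g\in\partial m(a)$.

(iii) Let $g\in\partial_\Delta m(p)$ and $q=(1-t)p+tc$. Then

$$(1-t)m(p)+t\,\tau_q(c)\ge\tau_q(q)=m(q)\ge m(p)+t\langle g,c-p\rangle.$$

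Thus $\langle\ell(q),c\rangle\le-m(p)-\langle g,c-p\rangle$. The left side is the average of the non-negative entries of $\ell(q)$.

(iv) Pass to a subsequence on which $G(q_n)$ converges. Then use lower semicontinuity in $m(x)\ge m(q_n)+\langle G(q_n),x-q_n\rangle$. □

### Necessity

For $\Omega\in\{\Delta,H\}$, let $(\mathrm a_\Omega)$ denote statement (a) of Theorem 2 with extensions restricted to $D\subseteq\Omega$. The next lemma designs a task that forces the adjusted scores to take prescribed values, whichever extension is used.

**Lemma 2.** *Assume $(\mathrm a_\Omega)$. Let $p\in\Delta$ and $g\in\partial_\Omega m(p)$. Let $s,s',a\in\Delta^\circ$ with $s\ne s'$, and suppose that $g':=G(s')+g-G(s)$ lies in $\partial m(a)$. Then*

$$p\in\Delta_f\qquad\text{and}\qquad G(p)-g=G(a)-g'.$$

*Proof.* Let $S$ be uniform on $\{s,s'\}$ and let $\pi=(p+a)/2\in\Delta^\circ$. Take an exact adjustment, with values $x=\alpha(s)$ and $x'=\alpha(s')$ in $D_f\subseteq\Omega$. By Theorem 1 it is coherent. Hence

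$$w:=G(x)-g=G(x')-g',\qquad x+x'=p+a.$$

Properness of the extension gives $\tau_x\le-\mathsf e=m$ on $\Delta^\circ$. Therefore $\tau_x((1-t)p+tc)\le(1-t)m(p)+tm(c)$, and letting $t\to0$ gives $\tau_x(p)\le m(p)$. Also $m(x)\le-\mathsf e(x)=\tau_x(x)$. It follows that

$$\langle g,x-p\rangle\le m(x)-m(p)\le\tau_x(x)-\tau_x(p)=\langle G(x),x-p\rangle.$$

So $\langle w,x-p\rangle\ge0$. The same argument gives $\langle w,x'-a\rangle\ge0$, and by Lemma 1(i) this inequality is strict unless $x'=a$. The two quantities sum to zero. Hence $x'=a$ and $x=p$, which gives both claims. □

**Lemma 3.** *Assume $(\mathrm a_\Omega)$. If $p\in\Delta$ and $\partial_\Omega m(p)\ne\emptyset$, then $p\in\Delta_f$ and $\partial_\Omega m(p)=\{G(p)\}$.*

*Proof.* First let $p\in\Delta^\circ$, where $\partial_\Omega m(p)=\partial m(p)$ by convexity. Suppose that $G(p)+v\in\partial m(p)$ with $v\ne0$. By (R1), choose $s'\in\Delta^\circ\setminus\{p\}$ at which $m$ is differentiable. Since $\partial m(p)$ is convex, we may shrink $v$ so that $|v|<r_{s'}$.

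Lemma 1(ii) gives $a\in\Delta^\circ$ with $G(s')+v\in\partial m(a)$. Lemma 2, with $s=p$ and $g=G(p)+v$, gives $G(a)=G(s')$, so $a=s'$. Then $m$ has two subgradients at $s'$, a contradiction. This proves the lemma on $\Delta^\circ$.

Now let $p$ be a boundary point and suppose $K=\partial_\Omega m(p)\ne\emptyset$. By Lemma 1(iii) and (iv), there are $q_n\in\Delta^\circ$ with $q_n\to p$ and $G(q_n)\to g_0\in K$.

Take any $g\in K$ with $|g-g_0|<r_c$. Put $s'=c$, and choose $s=q_n\ne c$ with $|g-G(s)|<r_c$. By Lemma 1(ii), $g'=G(c)+g-G(s)$ lies in $\partial m(a)$ for some $a\in\Delta^\circ$. The interior case gives $g'=G(a)$. Lemma 2 now gives $p\in\Delta_f$ and $g=G(p)$.

Thus $g_0=G(p)$ is an isolated point of the convex set $K$, so $K=\{G(p)\}$. □

**Proof of Theorem 2, (a)⇒(b).** Apply Lemma 3 with $\Omega=H$. If $p\in\Delta\setminus\Delta_f$, then $\partial m(p)=\emptyset$. By Lemma 1(iv), $|\ell(q_n)|\to\infty$ whenever $q_n\in\Delta_f$ and $q_n\to p$.

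If $p\in\Delta_f$, then $\partial m(p)=\{G(p)\}$. By (R2), $m$ is finite near $p$, and for such sequences $m(q_n)\to m(p)$ and $G(q_n)\to G(p)$. Since $\phi(q,e_j)=-m(q)-\langle G(q),e_j-q\rangle$, we get $\ell(q_n)\to\ell(p)$. This proves (T1).

For $p\in\Delta_f$, choose $t>0$ such that $m$ is finite at all the points $x^j=p+t(p-e_j)$. For $q\in\Delta_f$, the inequality $\tau_q(x^j)\le m(x^j)$ reads

$$t\,\phi(q,e_j)\le m(x^j)+(1+t)\langle\ell(q),p\rangle.$$

This proves (T2). □

### Construction of the extension

Assume now that the rule is tame.

**Lemma 4.** *For each $p\in\Delta_f$, the function $m$ is finite near $p$ in $H$ and is differentiable at $p$ with gradient $G(p)$.*

*Proof.* Fix $\varepsilon>0$. We first find $M>0$ with

$$|\ell(q)-\ell(p)|\le\varepsilon+M\,\mathsf d(q,p)\qquad(q\in\Delta_f).\tag{5}$$

By (T1), choose a small $r>0$ such that $|\ell(q)-\ell(p)|\le\varepsilon$ for all $q\in\Delta_f$ within $2r$ of $p$. Each point of $\Delta$ within $r$ of $p$ is then a limit of interior points with bounded losses, so it lies in $\Delta_f$ by (T1).

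Consequently $\mathsf d(\cdot,p)$ is continuous and positive on the compact set $\{q\in\Delta:|q-p|=r\}$. Let $\gamma>0$ be its minimum there. By (4), $\mathsf d(q,p)\ge\gamma$ for all $q\in\Delta_f$ with $|q-p|\ge r$. For these $q$, (T2) gives a constant $M'$ with

$$|\ell(q)-\ell(p)|\le M'(1+\mathsf d(q,p))\le M'(1+1/\gamma)\,\mathsf d(q,p).$$

This proves (5).

For $x\in H$ with $|x-p|\le1/M$ and every $q\in\Delta_f$, (5) gives

$$\tau_q(x)-\tau_p(x)=-\mathsf d(q,p)+\langle\ell(p)-\ell(q),x-p\rangle\le\varepsilon|x-p|.$$

Taking the supremum over $q$ yields $0\le m(x)-\tau_p(x)\le\varepsilon|x-p|$. □

For $u\in U$ define

$$\Phi(u)=\max_{x\in\Delta}\big(\langle u,x\rangle-m(x)\big).$$

The maximum is attained by lower semicontinuity. Every maximiser $p$ has $u\in\partial_\Delta m(p)$, so it lies in $\Delta_f$ by Lemma 1(iii) and (T1).

The maximiser is unique. Otherwise $m$ would be affine on a segment $[p,p']$ of maximisers, and its midpoint $q$ would satisfy $\tau_q(p)=m(p)$, that is, $\mathsf d(q,p)=0$. Denote the maximiser by $P(u)$. By (R2) and (R3), $\Phi$ is $C^1$ with $\nabla\Phi=P$.

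Let $R=G(\Delta_f)$. For $p\in\Delta_f$ and $u=G(p)$ we have

$$P(u)=p,\qquad \langle u,x\rangle-\Phi(u)=\tau_p(x)\le m(x)\quad(x\in H).\tag{6}$$

Call $\Psi:U\to\mathbb R$ an *$\eta$-potential* if it has the following properties:

- it is $C^1$ and strictly convex;
- $\Psi\ge\Phi$, with equality on $R$;
- all its gradients lie within distance $\eta$ of $\Delta$.

**Lemma 5.** *An $\eta$-potential exists for every $\eta>0$.*

*Proof.* We first make $\Phi$ strictly convex near one point $u_0\notin R$ without changing it on $R$.

Put $p=P(u_0)$ and $v=u_0-G(p)\ne0$. For $x=p+tv$, Lemma 4 gives

$$\langle u_0,x\rangle-m(x)=\Phi(u_0)+t|v|^2+o(t).$$

Fix a small $t>0$ such that $|x-p|\le\eta/2$, $m$ is finite near $x$, and the left side equals $\Phi(u_0)+4\delta$ with $\delta>0$. Choose $0<\varepsilon\le\min(\delta,\eta/2)$ such that $m(z)\le m(x)+\delta$ for all $z\in H$ with $|z-x|\le\varepsilon$. Define the smooth strictly convex function

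$$\rho(u)=\langle u,x\rangle-m(x)+\varepsilon\sqrt{1+|u|^2}-3\delta.$$

Its gradients lie within $\eta$ of $p$, and $\rho(u_0)>\Phi(u_0)+\delta$.

For $u\in R$ take $z=x+\varepsilon u/|u|$, or $z=x$ if $u=0$. By (6),

$$\rho(u)\le\langle u,z\rangle-m(x)+\varepsilon-3\delta\le\Phi(u)+m(z)-m(x)-2\delta\le\Phi(u)-\delta.$$

Let $\chi(y)$ equal $0$ for $y\le-\delta$, $(y+\delta)^2/(4\delta)$ for $|y|\le\delta$, and $y$ for $y\ge\delta$. The map $(y,y')\mapsto y+\chi(y'-y)$ is $C^1$, convex and non-decreasing in each argument. Hence

$$\Psi_{u_0}=\Phi+\chi(\rho-\Phi)$$

is $C^1$ and convex. It is at least $\Phi$, equals $\Phi$ on $R$, and equals $\rho$ on an open ball around $u_0$. Its gradient is a convex combination of $\nabla\Phi$ and $\nabla\rho$, so it lies within $\eta$ of $\Delta$.

Countably many of these balls, with centres $u_i$, cover $U\setminus R$. Put $\Psi=\sum_i\lambda_i\Psi_{u_i}$, with positive weights summing to one. If $R=U$, put $\Psi=\Phi$.

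The functions $\Psi_{u_i}$ agree at $G(c)$ and have uniformly bounded gradients. So the series and the series of gradients converge locally uniformly. Thus $\Psi$ is convex and has every required property except possibly strict convexity.

Suppose $\Psi$ is affine on a non-degenerate segment. Then so is every $\Psi_{u_i}$. The segment therefore misses all the balls and lies in $R$. Write its endpoints as $G(p)$ and $G(q)$ with $p\ne q$. Since $\Psi-\Phi\ge0$ vanishes on $R$, the gradients of $\Psi$ at these endpoints are $p$ and $q$. As $\Psi$ is affine on the segment, $\langle G(q)-G(p),q-p\rangle=0$. This contradicts (3). □

**Lemma 6.** *Let $\Psi$ be an $\eta$-potential and $W=\nabla\Psi(U)$. Then $W$ is open and $W\cap\Delta=\Delta_f$. The formula*

$$\phi(\nabla\Psi(u),e_j)=\Psi(u)-u_j\tag{7}$$

*defines a strictly proper extension to $D=W\cup\Delta$, with $D_f=W$ and $G=(\nabla\Psi)^{-1}$.*

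*Proof.* The map $\nabla\Psi:U\to H$ is continuous and injective. By invariance of domain, it is a homeomorphism onto the open set $W$. For $p\in\Delta_f$, (6) gives $\nabla\Psi(G(p))=p$ and shows that (7) returns the original losses.

Suppose $p=\nabla\Psi(u)\in\Delta$, and take $q_n\in\Delta^\circ$ with $q_n\to p$. Then $G(q_n)\to u$. Since $\mathsf e$ is bounded on $\Delta$, the vectors $\ell(q_n)$ are bounded, so $p\in\Delta_f$ by (T1). Hence (7) defines an extension, and it gives $G(\nabla\Psi(u))=u$.

For $a,a'\in W$,

$$\mathsf d(a,a')=\Psi(G(a))-\Psi(G(a'))+\langle G(a')-G(a),a'\rangle.\tag{8}$$

This is positive for $a\ne a'$ by strict convexity.

For $q\in\Delta\setminus\Delta_f$ and any $u\in U$,

$$\langle\ell(\nabla\Psi(u)),q\rangle=\Psi(u)-\langle u,q\rangle\ge\Phi(u)-\langle u,q\rangle\ge-m(q)\ge\mathsf e(q).$$

If equality held throughout, $u$ would minimise $\Psi-\langle\cdot,q\rangle$. This would give $q=\nabla\Psi(u)\in W$, which is impossible. So the extension is strictly proper. □

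### Existence of adjustments and the decompositions

**Lemma 7.** *Let $\Psi$ be a $C^1$ convex function on $U$ with bounded gradient, and let $O\subseteq\nabla\Psi(U)$ be open. Let $Z$ be a random vector in $O$, and let $\mathcal T$ be a finite-dimensional space of integrable $U$-valued functions of $S$. Then*

$$J_\Psi(h)=\mathbb E[\Psi(G(S)+h)-\Psi(G(S))-\langle h,Z\rangle]$$

*has a minimiser $h^*$ in $\mathcal T$. The vector $A=\nabla\Psi(G(S)+h^*)$ satisfies $\mathbb E\langle h,A-Z\rangle=0$ for all $h\in\mathcal T$.*

*Proof.* Identify functions that agree almost surely. Since $\Psi$ is Lipschitz and $Z$ is bounded, $J_\Psi$ is finite and convex, and it can be differentiated under the expectation.

Fix $u\in U$, $v\in U\setminus\{0\}$ and $z\in O$. Choose $\varepsilon>0$ with $a=z+\varepsilon v\in O$. The function $\Psi-\langle\cdot,a\rangle$ attains a minimum, so its limiting slope along every ray is non-negative. Therefore

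$$\lim_{t\to\infty}\langle v,\nabla\Psi(u+tv)-z\rangle\ge\varepsilon|v|^2>0.$$

By dominated convergence, $t\mapsto J_\Psi(th)$ has a positive limiting slope for each non-zero $h\in\mathcal T$. The closed convex set $\{J_\Psi\le0\}$ contains the origin but no ray from it, so it is compact. Hence a minimiser exists. The last claim is its first-order condition. □

**Proof of Theorem 2, (b)⇒(c)⇒(a), and of Theorem 4.** Use the extension given by Lemmas 5 and 6.

*Existence.* For Theorem 2, apply Lemma 7 with $O=W$, $Z=\pi$ and $\mathcal T=\mathcal T_1$. This gives a coherent adjustment $A=A_1$, which depends only on $\pi$ and the law of $S$. For Theorem 4, apply it with $Z=C$ and $\mathcal T=\mathcal T_i$ to obtain $A_i$. In both cases $\mathbb E\langle h,Z\rangle=\mathbb E\langle h,Y\rangle$ for $h\in\mathcal T$.

*Uniqueness.* If $A_i$ and $A_i'$ both qualify, then $G(A_i)-G(A_i')\in\mathcal T_i$. By (3), $\mathbb E[\mathsf d(A_i,A_i')+\mathsf d(A_i',A_i)]=0$. Hence $A_i=A_i'$ almost surely.

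*Decomposition.* Suppose first that $V_2=A_i$. Then $h=G(V_2)-G(V_1)$ lies in $\mathcal T_i$. Every possible $V_3$ satisfies

$$\mathbb E\langle h,V_3\rangle=\mathbb E\langle h,Y\rangle=\mathbb E\langle h,V_2\rangle.$$

So the last term in (2) is integrable with mean zero, and the required identity follows.

Otherwise $V_2$ is $C$ or $Q$. Condition on $S$ or on $X$, respectively. Then $V_1$ and $V_2$ are fixed, and $V_3\in\Delta$ has conditional mean $V_2$. Since losses are non-negative,

$$\mathbb E\langle\ell(V_1),V_3\rangle=\mathbb E\langle\ell(V_1),V_2\rangle,\qquad \mathbb E\langle\ell(V_2),V_3\rangle=\mathbb E[\mathsf e(V_2)].$$

As $\mathsf e$ is bounded on $\Delta$, these give the required identity. This proves (c). Statement (a) follows from (c) by Theorem 1.

*The series.* Take $Z=C$ in $J_\Psi$. By the decomposition and (8),

$$\sum_{j=1}^i\mathbb E[\mathsf d(A_{j-1},A_j)]=\mathbb E[\mathsf d(S,A_i)]=-\min_{\mathcal T_i}J_\Psi\le\mathbb E[\mathsf d(S,C)].$$

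Let $E_N$ be the event $|G(C)-G(S)|\le N$, and put $h_N=(G(C)-G(S))1_{E_N}$. By (8) and monotone convergence,

$$-J_\Psi(h_N)=\mathbb E[\mathsf d(S,C)1_{E_N}]\to\mathbb E[\mathsf d(S,C)].$$

The functional $J_\Psi$ is Lipschitz on $L^1$, and each $h_N$ is an $L^1$ limit of elements of $\bigcup_i\mathcal T_i$. Hence the partial sums converge to $\mathbb E[\mathsf d(S,C)]$. Finally, $L=\mathbb E[\mathsf d(S,C)]+GL+IL$. □

**Proof of Theorem 3.** Assume (a). By Theorem 2 the rule is tame. Suppose that $p\in\Delta_f$ has $p_j=0$. For $x\in\Delta$ we have $\langle c-e_j,x-p\rangle=-x_j\le0$. So both $G(p)$ and $G(p)+c-e_j$ lie in $\partial_\Delta m(p)$. This contradicts Lemma 3 with $\Omega=\Delta$, and (b) follows.

Assume (b). The rule is tame by Proposition 1. For every $u\in U$, the maximiser $P(u)$ lies in $\Delta_f=\Delta^\circ$. Hence $u\in\partial m(P(u))=\{G(P(u))\}$ by Lemma 4. So $R=U$, the potential is $\Phi$, and Lemma 6 gives $D=\Delta$. This proves (c), which implies (a) by Theorem 1. □

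**Proof of Theorem 5.** (i) If $A$ is coherent and $B\in\Delta$ has mean $\pi$, then (2) gives $\mathbb E[\mathsf d(S,B)]=AL+\mathbb E[\mathsf d(A,B)]\ge AL$.

(ii) Let $\Psi$ be an $\eta$-potential. Then so is $\Psi_\theta=(1-\theta)\Phi+\theta\Psi$, and we use the corresponding extension. Take $Z=\pi$ and constant functions in Lemma 7. By (8), $AL_\theta=-\min_bJ_{\Psi_\theta}(b)$.

Lemma 7 also applies to $\Phi$ with $O=\Delta^\circ$. It gives $b^*\in U$ such that $B=P(G(S)+b^*)\in\Delta_f$ has mean $\pi$. By (6) and the definition of $P$,

$$\mathsf d(S,B)=\Phi(G(S))-\Phi(G(S)+b^*)+\langle b^*,B\rangle.$$

Thus $-J_\Phi(b^*)=\mathbb E[\mathsf d(S,B)]\ge AL^*$. In particular $AL^*$ is finite, and

$$AL^*\ge AL_\theta\ge-J_{\Psi_\theta}(b^*)\ge(1-\theta)AL^*-\theta J_\Psi(b^*).$$

Since $J_\Psi(b^*)$ is finite, $AL_\theta\to AL^*$.

(iii) For $a=\nabla\Psi_\theta(u)$ take $p=P(u)$. Optimality of $p$ and Lemma 4 give $\langle u-G(p),e_j-p\rangle\le0$. Hence, for every class $j$,

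$$\phi(p,e_j)=-m(p)-\langle G(p),e_j-p\rangle\le\Phi(u)-u_j\le\Psi_\theta(u)-u_j=\phi(a,e_j).\qquad\square$$
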